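# A short convergence proof for distributed stochastic optimization based on Markov sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient tracking combined with variance reduction allows a network of agents to minimize a smooth nonconvex finite sum with a constant step-size. Zan and Chen recently stated an $O(1/k)$ convergence theorem for one such method, GMS-GT-VR, in which a Markov sampler selects the agents that refresh their snapshots. Their proof, like the one it adapts, rests on the spectral radius of a system of three coupled error recursions. We give a short, self-contained proof that compares every error with one quantity, the mean-square movement of the iterates. It covers the whole parameter range of the original theorem and extends it to every mixing rate below one and every positive refresh probability. We also show that the gradient in the tracking estimate must be read as the global gradient.

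**Keywords:** distributed stochastic optimization; gradient tracking; variance reduction; Markov chain; small-gain argument

**Mathematics Subject Classification:** 90C15, 90C26, 68W15

## 1. Introduction

Large datasets are often stored on many machines, so that statistical estimation becomes an optimization problem over a network. Two sources of error then arise: sampled gradients are noisy, and local objectives differ from the global one. Johnson and Zhang addressed the first with the stochastic variance reduced gradient (SVRG) method [1], and Kovalev, Horváth, and Richtárik analyzed a loopless version that refreshes its snapshot at random times [2]. The second is removed by gradient tracking, developed among others by Xu, Zhu, Soh, and Xie [3] and by Di Lorenzo and Scutari [4].

Several methods combine these techniques for nonconvex problems. Xin, Khan, and Kar analyzed GT-SAGA through a linear system of error inequalities [5]. Jiang, Zeng, Sun, and Chen introduced the gradient tracking with variance reduction (GT-VR) algorithm, which uses independent Bernoulli refreshes [6]. Zan and Chen [7] replaced those trials by the gradient-based Markov subsampling (GMS) strategy of Gong, Xi, and Xu [8], obtaining GMS-GT-VR.

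The proofs in [6,7] are the closest earlier work. Both derive coupled one-step bounds for the consensus, tracking, and snapshot errors and arrange them in a $3\times3$ matrix. They then construct a positive test vector to bound its spectral radius and insert the unrolled recursion into a descent inequality. This route requires a well-connected network and frequent refreshes. Streamlined analyses have since appeared in neighboring settings. Zhu, Heath, and Mitra treated centralized incremental methods, including under Markov sampling [9], and Alghunaim treated stochastic gradient tracking for convex objectives [10]. Both construct Lyapunov functions, and neither covers GMS-GT-VR.

Our proof builds on two older ideas. The first is to estimate square roots of accumulated squared errors, as Xu et al. did for deterministic gradient tracking [3]. The small-gain analysis of Nedić, Olshevsky, and Shi [11] is closely related. The second is to bound the error of a stale gradient by the increments of the iterates, as in the work of Gürbüzbalaban, Ozdaglar, and Parrilo [12] and in [9]. We observe that, in the accumulated norm, the second idea absorbs all the randomness of GMS-GT-VR into one inequality. The remaining argument is the same as for exact gradients.

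The paper makes three contributions:

1. *A short proof:* We prove the main theorem of [7] with one elementary lemma and one descent inequality. No error matrix, spectral radius estimate, Lyapunov function, or supermartingale theorem is needed.
2. *A wider parameter range:* The same proof works for every mixing rate $\rho<1$ and every positive refresh probability, with iteration complexity $O(\eta^{-1}\epsilon^{-1})$.
3. *A precise statement:* The pseudocode and the appendix of [7] use different snapshot rules, and we cover both. We also correct the notation in the third conclusion of the theorem, which is false if read literally.

Section 2 presents the notation and the algorithms, and Section 3 states the results. Section 4 gives two examples that explain the form of the statement, and Section 5 concludes. All proofs of the results in Section 3 that are not given on the spot are in the Appendix.

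## 2. Methodology

A network of $n$ agents with mixing matrix $W=(w_{ij})$ seeks to solve

$$
\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(x). \tag{2.1}
$$

Agent $i$ holds $m_i$ samples, and $M=\sum_i m_i$.

### 2.1. Notation and preliminaries

The Euclidean norm is $\|\cdot\|$, and $J=\frac1n\mathbf 1_n\mathbf 1_n^\top$. For a stacked vector $\mathbf a=(a_1,\dots,a_n)\in\mathbb R^{nd}$, put

$$
\bar a=\frac1n\sum_i a_i,\qquad \tilde{\mathbf a}=\mathbf a-\mathbf 1_n\otimes\bar a,\qquad \nabla\mathbf f(\mathbf a)=(\nabla f_1(a_1),\dots,\nabla f_n(a_n)).
$$

For a random stacked vector $\mathbf a$, and for a sequence $(\mathbf a^k)_{k\ge1}$ of such vectors, define the norms

$$
|\mathbf a|=\Big(\frac1n\mathbb E\|\mathbf a\|^2\Big)^{1/2},\qquad \|\mathbf a\|_K=\Big(\sum_{k=1}^K|\mathbf a^k|^2\Big)^{1/2}.
$$

Inside these norms we identify $z\in\mathbb R^d$ with $\mathbf 1_n\otimes z$, so that $|z|^2=\mathbb E\|z\|^2$. By orthogonality, $|\bar a|\le|\mathbf a|$ and $|\tilde{\mathbf a}|\le|\mathbf a|$.

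Set $\Delta\mathbf a^1=0$ and $\Delta\mathbf a^k=\mathbf a^k-\mathbf a^{k-1}$ for $k\ge2$. Delaying a sequence by one step, with a zero inserted at the start, does not increase $\|\cdot\|_K$. Also, $\|\Delta\mathbf a\|_K\le2\|\mathbf a\|_K$.

### 2.2. The GT-VR and GMS-GT-VR algorithms

Both methods have the following form.

**Algorithm 1** Updates at agent $i$

Choose deterministic vectors $x_i^1=\tau_i^1$ and $y_i^1=v_i^1$. For $k=1,2,\dots$:

1. Set $x_i^{k+1}=\sum_j w_{ij}(x_j^k-\eta y_j^k)$.
2. Obtain a selection indicator $\xi_i^{k+1}\in\{0,1\}$. If it equals $1$, set $\tau_i^{k+1}=x_i^{k+1}$. Otherwise, set
$$
\tau_i^{k+1}=x_i^k\quad\text{under rule (A)},\qquad \tau_i^{k+1}=\tau_i^k\quad\text{under rule (B)}.
$$
3. Draw $s=s_i^{k+1}\in\{1,\dots,m_i\}$ and set
$$
v_i^{k+1}=\nabla f_{i,s}(x_i^{k+1})-\nabla f_{i,s}(\tau_i^{k+1})+\nabla f_i(\tau_i^{k+1}).
$$
4. Set $y_i^{k+1}=\sum_j w_{ij}(y_j^k+v_j^{k+1}-v_j^k)$.

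GT-VR uses rule (B) with independent Bernoulli indicators. GMS-GT-VR selects $q$ agents through a Metropolis–Hastings chain that favors large local gradients. Following [7], we write $(\pi_i)$ for its stationary distribution and $\bar\pi=\min_i\pi_i$.

Rule (A) is the one printed in [7, Algorithm 3], while rule (B) is the one analyzed in [7, Eq. (A.8)]. Since $v_i^1$ is arbitrary here, both initializations $\nabla f(x_i^1)$ of [7] and $\nabla f_i(x_i^1)$ of [6] are included.

## 3. Theoretical results

Let $\mathcal F^k$ be the $\sigma$-algebra generated by all selections and samples with superscript at most $k$. Then $\boldsymbol\tau^k$ and $\mathbf x^{k+1}$ are $\mathcal F^k$-measurable. Each iterate takes finitely many values, so all expectations below are finite.

**Assumption 1.**

1. ***(Smoothness)*** *Each $\nabla f_{i,j}$ is $L$-Lipschitz for some $L>0$, and $f^*=\inf f>-\infty$.*
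2. ***(Network)*** *$W$ is doubly stochastic, and $\rho=\|W-J\|_2<1$.*
3. ***(Local sampling)*** *Given $\mathcal F^k$ and all the indicators $\xi_j^{k+1}$, each $s_i^{k+1}$ is uniformly distributed.*
4. ***(Agent selection, for rule (B) only)*** *For some $p\in(0,1]$, we have $\mathbb P(\xi_i^{k+1}=1\mid\mathcal F^k)\ge p$ for all $i$ and $k$.*

The first three conditions follow from the hypotheses of [7, Theorem 1]. For the printed algorithm, we therefore assume nothing about how agents are selected. For rule (B), the proof in [7] takes the conditional selection probability to be $q\pi_i$, which gives condition 4 with $p=q\bar\pi$.

Since $WJ=JW=J$ and $\mathbf y^1=\mathbf v^1$, averaging the updates gives

$$
\bar y^k=\bar v^k,\qquad \bar x^{k+1}=\bar x^k-\eta\bar v^k. \tag{3.1}
$$

Subtracting the averages gives, for $k\ge2$,

$$
|\tilde{\mathbf y}^k|\le\rho\big(|\tilde{\mathbf y}^{k-1}|+|\Delta\mathbf v^k|\big),\qquad
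|\tilde{\mathbf x}^k|\le\rho\big(|\tilde{\mathbf x}^{k-1}|+\eta|\tilde{\mathbf y}^{k-1}|\big). \tag{3.2}
$$

One standard lemma handles both recursions, as well as the snapshot error.

**Lemma 1** (cf. [3]). *If $0\le r<1$ and $|\mathbf a^k|\le r(|\mathbf a^{k-1}|+|\mathbf b^k|)$ for all $k\ge2$, then*

$$
\|\mathbf a\|_K\le\frac{r}{1-r}\|\mathbf b\|_K+\frac{|\mathbf a^1|}{1-r}.
$$

We now state the main theorem of [7]. Its step-size bound is the minimum of three terms, of which we need only the last.

**Theorem 1** (cf. [7, Theorem 1]). *Let Assumption 1 hold with $p=q\bar\pi$. Suppose that*

$$
0<\rho^2<\frac13,\qquad 1-\frac{3\rho^2}{(1+1/\rho)(\frac29+1+\rho)}<p<1,\qquad 0<\eta\le\sqrt{\frac{1-(\frac43+\frac89p)\rho^2}{2T}},
$$

*where, for any constant $\varepsilon_3>0$,*

$$
\frac{T}{L^2}=16+\frac83+\frac{16}3\Big(1+\frac1\rho\Big)(1+p)+32(1+p)\rho^2+\Big(\frac{16}9+16q(1-\bar\pi)\Big(1+\rho+\frac{2(\rho+1)}{9\rho}\Big)\Big)\varepsilon_3 .
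$$

*Then, under either snapshot rule, each of the averages*

$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\bar x^k)\|^2,\qquad
\frac1K\sum_{k=1}^K\mathbb E\|\mathbf x^k-\mathbf 1_n\otimes\bar x^k\|^2,\qquad
\frac1K\sum_{k=1}^K\mathbb E\|\mathbf y^k-\mathbf 1_n\otimes\nabla f(\bar x^k)\|^2 \tag{3.3}
$$

*is $O(1/K)$.*

We obtain it as a special case of a result with simpler hypotheses. Define

$$
\kappa=\frac{\rho}{1-\rho},\qquad
\theta=\begin{cases}1&\text{under rule (A)},\\[2pt] \max\Big\{1,\dfrac{\sqrt{1-p}}{1-\sqrt{1-p}}\Big\}&\text{under rule (B)}.\end{cases}
$$

**Theorem 2.** *Let Assumption 1 hold, and suppose that*

$$
0<\eta\le\frac1{8\theta L\max\{1,\kappa^2\}}. \tag{3.4}
$$

*Then each average in (3.3) is at most $C/(\eta K)$ for all $K\ge1$, where $C$ does not depend on $K$ or $\eta$.*

**Remark 1** (The tracked gradient). In [7], the third average is written with $\nabla\mathbf f(\mathbf 1_n\otimes\bar x^k)$, which literally denotes the stack of the *local* gradients. Example 1 shows that this version is false. The proof in [7] estimates $\mathbf y^k-\mathbf 1_n\otimes\bar v^k$, which corresponds to the version in (3.3).

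**Remark 2** (General Markov selection). Under rule (B), condition 4 can be weakened. Suppose that, given $\mathcal F^k$, each agent is selected at least once at times $k+1,\dots,k+\ell$ with probability at least $p$. Then Theorem 2 holds with $\theta=\ell/(1-\sqrt{1-p})$.

Such $\ell$ and $p$ exist if the active sets form a geometrically ergodic Markov chain with respect to $(\mathcal F^k)$ and each agent is active with positive stationary probability. Indeed, the state space is finite, so convergence to stationarity is uniform in the initial state. Example 2 shows that the step-size must then depend on the mixing time in general.

Call $K$ iterations *$\epsilon$-accurate* if the first average in (3.3) is at most $\epsilon$.

**Corollary 1.** *Under the conditions of either theorem, accuracy $\epsilon\in(0,1]$ is reached with $O(\eta^{-1}\epsilon^{-1})$ iterations, $O(M\eta^{-1}\epsilon^{-1})$ component gradient evaluations, and $O(\sum_iN_i\,\eta^{-1}\epsilon^{-1})$ vector transmissions, where $N_i$ is the number of neighbors of agent $i$.*

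The hypotheses of Theorem 1 force $q\bar\pi>3/4$ and $\eta<1/(8L)$. Hence these bounds imply those of [7, Corollary 1], which carry the factor $\eta^{-2}$.

## 4. Examples

These examples explain the form of Theorem 1 and are not used in its proof. Both take $d=1$, $n=10$, $q=9$, $\pi_i=1/10$, $L=1$, and $W=(I+J)/2$. Then $\rho=1/2$, and $q\bar\pi=9/10$ exceeds the required threshold $53/62$.

**Example 1** (Local gradients are not tracked). Let $f_{i,j}(x)=(-1)^ix$, so that $f\equiv0$ and all local gradient norms are equal. Put $\mathbf g=((-1)^i)_{i=1}^{10}$. Under either rule and for any selections, $\mathbf v^k=\mathbf g$ and $\mathbf y^k=2^{1-k}\mathbf g$ for $k\ge2$. Hence

$$
\|\mathbf y^k-\nabla\mathbf f(\mathbf 1_n\otimes\bar x^k)\|^2=\|\mathbf y^k-\mathbf g\|^2\longrightarrow10.
$$

**Example 2** (Ergodicity cannot replace condition 4). Use rule (B) with $m_i=2$, $f_{i,1}(x)=x^2/2$, and $f_{i,2}(x)=-x^2/2$, so that $f_i\equiv0$. Start from $\mathbf x^1=(1,0,\dots,0)$ and $\mathbf y^1=\mathbf v^1=0$, and fix any $\eta>0$. The one unselected agent is initially uniform. At each later step it is redrawn uniformly with probability $\delta>0$ and is otherwise unchanged, independently of the local samples. This chain is geometrically ergodic.

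First consider the run in which agent 1 is the unselected agent at all times, and put $u_k=x_1^k-1$. Then $\mathbf v^k=(\sigma_ku_k,0,\dots,0)$ for $k\ge2$, with independent uniform signs $\sigma_k$. Solving the linear updates gives

$$
\mathbf x^k=W^{k-1}\mathbf x^1-\eta\sum_{j=2}^{k-1}H_{k-j}\mathbf v^j,\qquad
H_m=W^m\big(mW-(m-1)I\big)=J+\frac{2-m}{2^{m+1}}(I-J).
$$

We have $(H_m)_{11}\ge\frac1{10}-\frac9{160}=\frac7{160}$. The variables $\sigma_ju_j$ are centered and orthogonal, so

$$
\mathbb Eu_k^2\ge c\sum_{j=2}^{k-1}\mathbb Eu_j^2,\qquad c=(7\eta/160)^2.
$$

Thus $\mathbb Eu_k^2\ge c\,u_2^2(1+c)^{k-3}$ for $k\ge3$, where $u_2=-9/20$. By (3.1), $\|\mathbf y^k\|^2\ge u_k^2/10$.

The actual selections agree with this run through time $k$ with probability at least $(1-\delta)^k/10$. Therefore $\mathbb E\|\mathbf y^k\|^2\to\infty$ whenever $(1-\delta)(1+c)>1$.

As in the least-squares model of [7], the sampling variance here is bounded only on bounded sets. For rule (B) with ergodicity alone and a globally bounded variance, we claim nothing beyond Remark 2.

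## 5. Conclusions

We have given a short proof of the $O(1/k)$ convergence theorem for GMS-GT-VR, with the tracking error measured against the global gradient. The sampler enters only through the bound $\|\mathbf x-\boldsymbol\tau\|_K\le\theta\|\Delta\mathbf x\|_K$. Any other snapshot strategy that satisfies this bound for some $\theta\ge1$ has the same guarantee under (3.4).

## Appendix

Fix $K\ge1$, and let $D=\|\Delta\mathbf x\|_K$ be the movement of the iterates. Constants implied by $O(\cdot)$ may depend on the problem, the initial vectors, $\rho$, and $\theta$, but not on $K$ or on $\eta\in(0,1/(8L)]$.

*Proof of Lemma 1.* The triangle inequality in $\mathbb R^K$ gives $\|\mathbf a\|_K\le|\mathbf a^1|+r\|\mathbf a\|_K+r\|\mathbf b\|_K$. Rearranging proves the claim. □

The next proposition is the only place where the sampling assumptions are used.

**Proposition 1.** *Under Assumption 1, the error $\mathbf e^k=\mathbf v^k-\nabla\mathbf f(\mathbf x^k)$ satisfies $\|\mathbf e\|_K\le\theta LD+|\mathbf e^1|$.*

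*Proof.* Put $\mathbf z^k=\mathbf x^k-\boldsymbol\tau^k$, so that $\mathbf z^1=0$, and let $k\ge2$. Given $\mathcal F^{k-1}$ and the indicators $\xi_j^k$, the error $e_i^k$ equals $\nabla f_{i,s_i^k}(x_i^k)-\nabla f_{i,s_i^k}(\tau_i^k)$ minus its mean. A variance is at most the second moment, so $|\mathbf e^k|\le L|\mathbf z^k|$. It remains to show that $\|\mathbf z\|_K\le\theta D$.

Under rule (A), this is immediate from $z_i^k=(1-\xi_i^k)\Delta x_i^k$.

Under rule (B), we have $z_i^k=(1-\xi_i^k)(z_i^{k-1}+\Delta x_i^k)$, and the second factor is $\mathcal F^{k-1}$-measurable. Hence

$$
|\mathbf z^k|\le\sqrt{1-p}\,\big(|\mathbf z^{k-1}|+|\Delta\mathbf x^k|\big),
$$

and Lemma 1 applies. □

*Proof of Theorem 2.* Write

$$
X=\|\tilde{\mathbf x}\|_K,\qquad Y=\|\tilde{\mathbf y}\|_K,\qquad V=\|\bar v\|_K,\qquad B=\|\bar v-\nabla f(\bar x)\|_K .
$$

Condition (3.4) says that $\eta\theta L\le\frac18$ and $\kappa^2\eta\theta L\le\frac18$.

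*1. The movement controls all errors.* Smoothness and Proposition 1 give

$$
\|\Delta\mathbf v\|_K\le LD+2\|\mathbf e\|_K\le3\theta LD+O(1).
$$

Applying Lemma 1 to the two recursions in (3.2), we obtain

$$
Y\le3\kappa\theta LD+O(1),\qquad X\le\kappa\eta Y+O(1)\le\tfrac38D+O(1). \tag{A.1}
$$

The vector $\bar v^k-\nabla f(\bar x^k)$ is the average over $i$ of $e_i^k+\nabla f_i(x_i^k)-\nabla f_i(\bar x^k)$. Therefore

$$
B\le\|\mathbf e\|_K+LX\le\tfrac{11}8\theta LD+O(1). \tag{A.2}
$$

*2. The average direction controls the movement.* By (3.1), $\Delta\mathbf x^k=\Delta\tilde{\mathbf x}^k-\eta\,\mathbf 1_n\otimes\bar v^{k-1}$ for $k\ge2$. Thus $D\le2X+\eta V\le\frac34D+\eta V+O(1)$. Rearranging and using (A.2) gives

$$
D\le4\eta V+O(1),\qquad B\le\tfrac{11}{16}V+O(1). \tag{A.3}
$$

*3. Descent bounds the average direction.* Since $f$ is $L$-smooth and $\eta L\le\frac18$,

$$
\begin{aligned}
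f(\bar x^{k+1})&\le f(\bar x^k)-\eta\langle\nabla f(\bar x^k),\bar v^k\rangle+\tfrac12L\eta^2\|\bar v^k\|^2\\
&\le f(\bar x^k)-\tfrac{15}{16}\eta\|\bar v^k\|^2+\eta\langle\bar v^k-\nabla f(\bar x^k),\bar v^k\rangle .
\end{aligned}
$$

Sum over $k\le K$, take expectations, and apply the Cauchy–Schwarz inequality and (A.3):

$$
\tfrac{15}{16}V^2\le\frac{f(\bar x^1)-f^*}{\eta}+BV\le\frac{f(\bar x^1)-f^*}{\eta}+\tfrac{11}{16}V^2+O(1)\,V .
$$

Hence $V=O(\eta^{-1/2})$. By (A.3) and (A.1), the same bound holds for $D$, $B$, $X$, and $Y$. Since $\bar y^k=\bar v^k$, the three averages in (3.3) are at most $(V+B)^2/K$, $nX^2/K$, and $n(Y+B)^2/K$, respectively. □

*Proof of Theorem 1.* It suffices to check (3.4). Since $3\rho^2<1$ and $(1+1/\rho)(1+\rho)\ge4$, we have $p>3/4$. Thus $\theta=1$ and $\frac43+\frac89p>2$. Dropping the last two terms of $T$ gives

$$
\frac T{L^2}\ge16+\frac83+\frac{16}3(1+\sqrt3)\cdot\frac74>44,
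\qquad\text{so}\qquad
(\eta L)^2\le\frac{1-2\rho^2}{88}<\frac1{64}.
$$

The arithmetic–geometric mean inequality gives $\rho^2\cdot\rho^2\cdot(1-2\rho^2)\le\frac1{27}$. Also, $(1-\rho)^2>(1-1/\sqrt3)^2>\frac16$. Consequently,

$$
(\kappa^2\eta L)^2\le\frac{\rho^4(1-2\rho^2)}{88(1-\rho)^4}\le\frac{36}{27\cdot88}=\frac1{66}<\frac1{64}.\qquad\square
$$

*Proof of Corollary 1.* Take $K=\lceil C/(\eta\epsilon)\rceil$. Each iteration uses at most $M+2n\le3M$ component gradients and $2\sum_iN_i$ vector transmissions. □

*Proof of Remark 2.* Treat vectors with nonpositive time index as zero. Let $I_i^k$ indicate that agent $i$ is not selected at any of the times $k-\ell+1,\dots,k$. Rule (B) gives

$$
\|z_i^k\|\le I_i^k\|z_i^{k-\ell}\|+\sum_{j=0}^{\ell-1}\|\Delta x_i^{k-j}\|.
$$

For $k\le\ell$ the first term vanishes. For $k>\ell$, conditioning on $\mathcal F^{k-\ell}$ bounds its second moment by $(1-p)\mathbb E\|z_i^{k-\ell}\|^2$. The triangle inequality then yields $\|\mathbf z\|_K\le\sqrt{1-p}\,\|\mathbf z\|_K+\ell D$. Thus Proposition 1 holds with $\theta=\ell/(1-\sqrt{1-p})$, and the proof of Theorem 2 is unchanged. □
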